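# Crossing Pools: The Exact Low-Prevalence Rate of Group Testing with Small Tangles

Claude

*Autonomous unpublished manuscript*

Pooling samples to screen for a rare condition goes back to Dorfman [**1**]. Zimmerman [**9**] found the best way to do it when the tests are listed in advance and are nested, so that any two pools are disjoint or one lies within the other. For a million samples, each positive with probability .0001, he reports an average of 1913.982 tests, with pool sizes that follow the Fibonacci numbers. He also observes that a non-nested procedure can do better on as few as three samples. Suppose that small violations of nesting are allowed at every level of the search. How much can they save?

We work under the following assumptions.

(i) Each of $n$ samples is positive with probability $p$, independently of the others, where $0<p<1$. We write $q=1-p$, and $D$ for the set of positive samples.

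(ii) Any set of samples, called a pool, may be tested at unit cost. The test is positive exactly when the pool meets $D$.

(iii) The set $D$ must be identified with certainty.

DEFINITION 1. A *procedure* chooses each pool in the light of earlier outcomes, until $D$ is determined. Its *run* on $D$ is the sequence of tests it performs. It is *predetermined* if it follows a fixed list of pools, skipping just those whose outcomes are implied by earlier outcomes.

DEFINITION 2. Two pools *cross* if they intersect and neither contains the other. In the graph that joins the crossing pools of a run, a connected component is called a *tangle*. A procedure is *$m$-tangled* if every tangle of every run has at most $m$ pools. It has *degree at most $c$* if, in every run, each pool crosses at most $c$ others.

Zimmerman's procedures are 1-tangled. We will show that for each fixed $m$, as $p\to0$ with $np\ge1$, the least expected number of tests of an $m$-tangled procedure is

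$$(1+o(1))\,np\log_{\beta_m}(1/p),\qquad\text{where }\ \beta_m^{\,m}(2-\beta_m)=\beta_m-1,\quad 1<\beta_m<2 .$$

The lower bound holds for fully adaptive procedures. It is matched by a predetermined list that does not depend on $p$.

## Some points about earlier work

Every procedure needs on average at least $nH(p)$ tests, where $H(p)=p\log_2(1/p)+q\log_2(1/q)$. We call this the entropy bound.

Procedures without crossings were introduced by Sobel and Groll [**6**] and are usually called hierarchical [**4**]. Malinovsky [**5**] identifies Zimmerman's algorithm as a faster way of computing their Procedure $R_3$. At the other extreme is their Procedure $R_1$, which places no limit on crossings, although that literature calls it "nested". Zaman and Pippenger [**8**] show that in a large population it uses $\log_2(1/p)+O(1)$ tests per positive. We know of no earlier determination of the rates between these extremes.

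Several ingredients below are classical. Tangles are the overlap components of Fulkerson and Gross [**2**]. Trees whose branches have unequal costs were studied by Varn [**7**], and Horibe [**3**] showed that Fibonacci trees are optimal for the costs 1 and 2. The golden mean $\beta_1$ is therefore the expected answer for $m=1$, and our interest is in $m\ge2$. The lower bounds follow the pattern of Kraft's inequality for prefix codes. The work lies in finding what form that inequality takes when crossings are limited.

## The method in two simple cases

Suppose a block of samples is known to be positive and happens to contain just one positive sample. We must find the part in which it lies, and also confirm that the other parts are negative.

**Two parts** Let the parts be $X$ and $Y$, and test $Y$. A negative result settles both parts. After a positive result we must still test $X$. The two parts thus cost 1 and 2 tests, which leads to the Fibonacci recurrence.

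**Three parts** Let the parts be $X,Y,Z$, and use the list
$$Y\cup Z,\quad X\cup Z,\quad X,\quad Y,\quad Z .$$
Only the first two pools cross. If the first is positive, the second continues the search and at the same time checks $X$. The three parts cost 1, 2 and 4 tests. Repeating this at every level replaces the block sizes $1,1,2,3,5,8,13,\dots$ by $1,1,2,3,6,10,18,\dots$.

## *n* samples

Fix $m\ge1$. Put $N_h=0$ for $h<0$, $N_0=1$, and
$$N_h=N_{h-1}+N_{h-2}+\dots+N_{h-m}+N_{h-2m}\qquad(h\ge1).$$
Let $z$ be the unique root in $(0,1)$ of $z+z^2+\dots+z^m+z^{2m}=1$. Summing the geometric series and cancelling $1-z^m$ turns this equation into
$$2z-1=z^m(1-z).\tag{1}$$
Hence $1/z=\beta_m$. These numbers increase with $m$, and $2-\beta_m\sim2^{-m}$.

DEFINITION 3. A *block of rank $h$* is a set $V$ of $N_h$ samples. If $h\ge1$, divide it into *parts* $V_1,\dots,V_m,V_{m+1}$, which are blocks of ranks $h-1,\dots,h-m,\ h-2m$. Its list is
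$$\mathcal L(V):\qquad V,\quad V\setminus V_1,\ \dots,\ V\setminus V_m,\quad \mathcal L(V_1),\ \dots,\ \mathcal L(V_{m+1}).$$
The list of a block of rank 0 is its one sample. A block of negative rank has an empty list.

For $n$ samples, use the least rank $R$ with $N_R\ge n$, and strike the $N_R-n$ surplus samples from all pools.

THEOREM 1. *This predetermined procedure is $m$-tangled. When there are $d\ge1$ positive samples it performs at most*
$$1+d\,\bigl(\log_{\beta_m}(n/d)+8m+1\bigr)$$
*tests. For every $p$, its expected number of tests is at most*
$$1+np\,\bigl(\log_{\beta_m}(1/p)+8m+1\bigr).$$

## Two theorems concerning all procedures

A general $m$-tangled procedure has far more freedom than our list. It can postpone its confirming tests, confirm several parts at once, or let one test serve the searches for several positives. None of this improves the leading term.

THEOREM 2. *Let $n,m\ge1$ and $p\le1/4$. The expected number of tests of every $m$-tangled procedure is at least*
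$$np\,\bigl(\log_{\beta_m}(1/p)-10m\log_2\log_2(1/p)\bigr).$$

One might try instead to use long tangles in which each pool crosses only a few others. This does not reach the entropy bound either.

THEOREM 3. *Let $n\ge1$, $c\ge0$ and $p\le1/4$, and put $\gamma_c=2-2^{-c-3}$. The expected number of tests of every procedure of degree at most $c$ is at least*
$$np\,\bigl(\log_{\gamma_c}(1/p)-10(c+1)\log_2\log_2(1/p)\bigr).$$

Both bounds also hold for randomized procedures, since we may condition on the random choices.

Now let $p\to0$ with $np\ge1$, and divide by the entropy bound. For $m$-tangled procedures the best ratio tends to exactly $1/\log_2\beta_m$. Our list with $m=c+1$ has degree at most $c$, so for that class the best ratio lies asymptotically between $1/\log_2\gamma_c$ and $1/\log_2\beta_{c+1}$. Both are $1+\Theta(2^{-c})$. For large $c$, their excesses over 1 differ by a factor of about four.

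## Numerical results

When $p$ is known, we can cut the population into blocks of a convenient rank $h$ and use their lists one after another. As shown in the proof of Theorem 1, the expected number of tests is then at most
$$\lceil n/N_h\rceil+np\,\bigl(h+(m-1)\,pN_h\bigr).\tag{2}$$
Table 1 applies this to Zimmerman's example, $n=10^6$ and $p=.0001$, for which the entropy bound is about 1473.

TABLE 1: Limiting ratios, and expected numbers of tests in the example

| $m$ | $\beta_m$ | $1/\log_2\beta_m$ | $h$ | $N_h$ | expected tests |
|---|---|---|---|---|---|
| 1 | 1.618 | 1.440 | | | 1913.982, from [**9**] |
| 2 | 1.755 | 1.232 | 16 | 4930 | less than 1853 |
| 3 | 1.867 | 1.110 | 14 | 3644 | less than 1748 |
| 4 | 1.933 | 1.052 | 13 | 2934 | less than 1730 |

In the limit, letting each pool cross a single other pool removes almost half of the 44% excess caused by nesting.

## A conjecture

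CONJECTURE: *For each fixed $c$, as $p\to0$ with $np\ge1$, the least expected number of tests among procedures of degree at most $c$ is $(1+o(1))\,np\log_{\beta_{c+1}}(1/p)$.*

For $c=0$ and $c=1$, having degree at most $c$ is the same as being $(c+1)$-tangled, so Theorems 1 and 2 settle these cases. We have not proved the conjecture for $c\ge2$.

## Further remarks

**Crossings that grow as $p$ falls** The constants in our theorems are uniform, so $c$ and $m$ may depend on $p$. Write $L=\log_2(1/p)$. Since $\log_{\gamma_c}(1/p)\ge L+2^{-c-4}L$, Theorem 3 shows that coming within $O(\log L)$ tests per expected positive of the entropy bound requires degree at least $(1-o(1))\log_2L$. For $np\ge1$, Theorem 1 with $m=\lceil\log_2L\rceil$ shows that degree $\log_2L$ is enough.

**The second term** For fixed $m$, the bounds of Theorems 1 and 2 differ by $O(\log L)$ tests per expected positive when $np\ge1$. We do not claim that our list is exactly optimal for any particular $n$ and $p$.

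## Proofs

**Proof of Theorem 1** Every sample appears by itself in the list, so $D$ is determined. A block crosses no listed pool. If a block $W$ descends from $V$, it lies within one part of $V$, so no subset of $W$ crosses any $V\setminus V_j$. The only crossings are therefore among the $m$ pools $V\setminus V_j$ of a single block. Thus the procedure is $m$-tangled.

Charge to each block $V$ the tests of the pools $V\setminus V_j$ and of its $m+1$ parts. This accounts for every test except the first. A negative block is charged nothing, and no block is charged more than $2m+1$.

If only $V_j$ is positive and $j\le m$, then $V\setminus V_j$ is negative. This outcome determines all the remaining pools charged to $V$, so the charge is at most $j$. If only $V_{m+1}$ is positive, its own test is skipped and the charge is at most $2m$. In both cases the charge is at most the drop in rank from $V$ to its positive part.

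We claim that if a block of rank $h$ holds $d\ge1$ positives, the total charge to it and its descendants is at most
$$dh+(2m-2)(d-1).\tag{3}$$
This is clear for $h=0$. If just one part is positive, it follows by induction from the previous paragraph. If two or more parts are positive, their drops in rank add up to at least 3. Induction then bounds the total by $(2m+1)+dh-3+(2m-2)(d-2)$, which equals (3).

Formula (2) follows from (3). Indeed $d-1\le\binom d2$, and the expected number of pairs of positives sharing a block of rank $h$ is at most $np^2N_h/2$.

Write $\beta=\beta_m$. For $h\ge0$ we have $\beta^{h-2m+1}\le N_h\le\beta^h$. Both inequalities are preserved by the recurrence, and the first holds for $h<2m$ because $N_h\ge1$. Hence $\log_\beta n\le R<\log_\beta n+2m$.

Suppose there are $d\ge1$ positives in all. Put $k=\lfloor\log_\beta d\rfloor$ and $h=R-k$, so that $0\le h<\log_\beta(n/d)+2m+1$. For $0\le j\le R$ there are $N_j$ blocks of rank $R-j$. The number of blocks of rank greater than $h$ is therefore at most $\sum_{j<k}\beta^j<2d$. Applying (3) to the maximal blocks of rank at most $h$, we find that the number of tests is at most
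$$1+2d(2m+1)+d(h+2m-2)\le1+d\bigl(\log_\beta(n/d)+8m+1\bigr).$$
When $d=0$ there is one test. The bound on the expectation follows from the concavity of $d\log(n/d)$. ∎

### Witnesses

For the lower bounds we may assume that no test with an implied outcome is performed, since deleting such tests cannot enlarge a tangle or a degree. The pools of a run are then distinct, and two facts hold.

(A) No pool contains an earlier positive pool. So a pool with one sample inside an earlier positive pool and another outside it crosses that pool.

(B) Every negative sample lies in some negative pool of the run. Otherwise it could be added to $D$ without changing any outcome.

Fix a set $G$ of samples, the *background*, and compare the runs on $G\cup\{x\}$ for all $x\notin G$. A *position* is an initial sequence of outcomes of one of these runs. Its *candidates* are the samples $x$ that produce it. A final position has exactly one candidate. A test is *splitting* if the current candidates disagree on its outcome. Its pool then misses $G$ and contains some, but not all, of the candidates.

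Fix also a starting position. Let $A_1,A_2,\dots$ be the splitting pools that test positive from then on, and call them *marked*. When $A_i$ tests positive, let its *witness* $y_i$ be the least candidate that this outcome eliminates. Then:

(C) $A_i$ omits $y_i$, but contains all later candidates and every $y_j$ with $j>i$.

(D) A splitting pool containing a witness $y_i$ crosses every earlier marked pool that omits $y_i$, including $A_i$.

Fact (D) follows from (A) and (C), because a splitting pool contains a candidate.

A witness is *pending* until it appears in a negative pool. Having been a candidate, it is pending when chosen. By (B), no witness is pending at a final position. Call a test *clearing* if it is not splitting, is negative, and contains a pending witness. Let $t(x)$ be the number of splitting and clearing tests after the starting position in the run on $G\cup\{x\}$.

DEFINITION 4. A number $\gamma>1$ is a *Kraft base* for a procedure if, for every background and starting position,
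$$\sum_x\gamma^{-t(x)}\le1,$$
the sum being over the candidates of that position.

To show that $1/z$ is a Kraft base, it suffices to assign a number $F$ to each position from the start onward. It must equal 1 at the start and at all final positions, and satisfy
$$z(F^-+F^+)\le F\ \text{ at a splitting test},\qquad zF^-\le F\ \text{ at a clearing test},\tag{4}$$
while other tests leave it unchanged. Here $F^-$ and $F^+$ are its values after a negative and a positive outcome. Backward induction then shows that at every position $F$ is at least the sum, over the candidates, of $z$ raised to the number of splitting and clearing tests remaining.

### Three lemmas for the proofs of Theorems 2 and 3

LEMMA 1. *The number $\beta_m$ is a Kraft base for every $m$-tangled procedure.*

Proof: Let $z=1/\beta_m$. For $i<j$, *join* $A_i$ to $A_j$ if $y_i\in A_j$, and call the resulting components *clusters*. By (D), joined pools cross, so each cluster lies within a tangle. To a cluster with $k$ pools and $r$ pending witnesses assign the factor
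$$f(k,r)=1-z^{m-k}(1-z^r)\qquad(0\le r\le k\le m).$$
This lies in $(0,1]$ and equals 1 when $r=0$. Let $F$ be the product of the factors of all clusters.

Writing $g=1-f$, we have
$$g(k_1+k_2,\,r_1+r_2)=z^{-k_2}g(k_1,r_1)+z^{r_1-k_1}g(k_2,r_2)\ge g(k_1,r_1)+g(k_2,r_2).$$
Hence, whenever $k_1+k_2\le m$,
$$f(k_1,r_1)\,f(k_2,r_2)\ge f(k_1+k_2,\,r_1+r_2).\tag{5}$$
We verify (4) in three cases.

*Case 1. The test is splitting.* Consider the clusters having a witness, pending or not, in the tested pool. Suppose they have $k$ pools and $r$ pending witnesses in all, with $k=r=0$ if there are none. The tested pool crosses a member of each, so $k\le m-1$. Let $Q$ be the product of the factors of the other clusters. By (5) and the definition of a cluster,
$$F\ge Qf(k,r),\qquad F^-\le Q,\qquad F^+=Qf(k+1,r+1).$$
Now (4) follows, because (1) gives
$$f(k,r)-z-zf(k+1,r+1)=1-2z+(1-z)z^{m-k+r}=(1-z)(z^{m-k+r}-z^m)\ge0 .$$

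*Case 2. The test is clearing and contains one pending witness.* One factor changes from $f(k,r)$ to $f(k,r-1)$, and
$$f(k,r)-zf(k,r-1)=(1-z)(1-z^{m-k})\ge0 .$$

*Case 3. The test is clearing and its pool $B$ contains several pending witnesses.* Let $y_j$ be the latest of them and $y_i$ any other. By (A) and (C), $B$ crosses $A_i$. So the cluster of $A_i$ lies in the tangle of $B$.

The same is true of the cluster of $A_j$, unless it consists of $A_j$ alone. To see this, suppose $A_j$ is joined to some $A_l$. Then $y_j\in A_l$, by the definition of joining if $l>j$ and by (C) if $l<j$. There are three possibilities.

- If $y_i\notin A_l$, then $B$ crosses $A_l$ by (A).
- If $y_i\in A_l$ and $l>i$, then $A_l$ is joined to $A_i$.
- If $l<i$, then $l<j$ and so $y_l\in A_j$. Either $y_l\in A_i$, and $A_l$ is joined to $A_i$, or $y_l\notin A_i$, and $A_j$ crosses $A_i$ by (D).

Each possibility puts $A_j$ in the tangle of $B$.

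The pool $B$ is not marked, so the affected clusters in its tangle have at most $m-1$ pools in all. By (5) and (1), the product of their factors is at least
$$f(m-1,m-1)=1-z+z^m=\frac{z^2}{1-z}.$$
There is at most one other affected cluster, and its factor is
$$f(1,1)=1-z^{m-1}(1-z)=\frac{1-z}{z}.$$
Thus the affected factors have product at least $z$ before the test, and at most 1 after it. This proves (4). ∎

LEMMA 2. *For $c\ge1$, the number $\gamma_c$ is a Kraft base for every procedure of degree at most $c$.*

Proof: Put $\varepsilon=2^{-c-3}$ and $z=1/(2-\varepsilon)$. We *watch* at most one pending witness at a time, and keep a score $\sigma$, equal to 1 when none is watched. For a watched witness $y_i$, let $w$ be the number of marked pools that omit it. We also keep a lower bound $u$ on the number of pools crossing $A_i$. The rules are these.

(a) If none is watched and a splitting test is positive, watch its witness, with $u=0$, $w=1$, $\sigma=2$.

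(b) If a negative pool contains the watched witness, the watch ends.

(c) If a positive splitting pool omits the watched witness, add 1 to $w$ and to $\sigma$. If $w$ becomes $c+1$, declare the witness *stranded* and end the watch.

(d) If a positive splitting pool contains the watched witness, double $\sigma$. If $w\le u+2$, add 1 to $u$. Otherwise move the watch to the new pool's witness and replace $(u,w)$ by $(w,1)$.

Fact (D) justifies both changes of $u$ in rule (d). Thus $u\le c$ and $w\le c$ during any watch.

Put $v=\max(u+2,w)$. We claim that during a watch
$$\sigma\le2^v-2^{v-w}.$$
Rule (a) gives equality. Under rule (c) the right side grows by $2^{v-w-1}\ge1$ if $w<v$, and by $2^w$ if $w=v$. Under the first alternative of (d) it doubles. Under the second, the old score is less than $2^w$ and the new right side is $2^{w+1}$. This proves the claim, so always $\sigma\le2^{c+2}-1$. With $\psi(\sigma)=1-\varepsilon(\sigma-1)$ we obtain
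$$1\ge\psi(\sigma)\ge\psi(\sigma+1)\ge\tfrac12+\varepsilon\ge z.\tag{6}$$

Let $b$ be the number of stranded witnesses still pending, and put $F=z^b\psi(\sigma)$. A stranded witness is omitted by $c+1$ marked pools. These pools contain every later candidate and every witness watched later. By (A) and the bound on the degree, no subsequent splitting pool contains a stranded witness. For the same reason, a clearing pool contains at most one witness that is watched or stranded.

A clearing test therefore multiplies $F$ by $1$, by $1/z$, or by $1/\psi(\sigma)$. Each is at most $1/z$, by (6).

At a splitting test the two new scores, before any stranding, are either $\sigma$ and $\sigma+1$, or $1$ and $2\sigma$. In both cases their values of $\psi$ add up to
$$2\psi(\sigma)-\varepsilon\le(2-\varepsilon)\psi(\sigma).$$
Stranding replaces the factor $\psi(\sigma+1)$ by $z$, which is no larger, by (6). This proves (4). ∎

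The last lemma passes from a single unknown positive to the whole population. We must take care not to count the same test for several positives.

LEMMA 3. *Let a procedure have degree at most $c$ and a Kraft base $\gamma\ge\beta_1$. If $p\le1/4$, its expected number of tests is at least*
$$np\,\bigl(\log_\gamma(1/p)-10(c+1)\log_2\log_2(1/p)\bigr).$$

Proof: Let $T(D)$ be the length of the run on $D$, and write its expectation as $np\tau$.

Take $x\notin G$ and $D=G\cup\{x\}$. Call a pool *private to $x$* if it meets $D$ in $x$ alone. The runs on $D$ and $G$ agree until the first such pool, $P_x$, which exists because the procedure distinguishes $D$ from $G$. Using the background $G$, divide the run on $D$ into three stages.

- Stage one ends with the test of $P_x$.
- Stage two lasts until $2c$ further splitting tests have been positive, or until the run ends. Let $s(G,x)$ be its number of splitting tests.
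- Stage three is the rest. Take its beginning as the starting position, and let $t(G,x)$ be its number of splitting and clearing tests.

We first show that
$$\sum_{x\in D}t(D\setminus\{x\},x)\le T(D),\qquad \sum_{x\in D}s(D\setminus\{x\},x)\le(2c+1)\,T(D).\tag{7}$$

A pool $B$ counted in stage three for $x$ contains a sample that was a candidate when that stage began. That sample lies in $P_x$ and in the $2c$ positive splitting pools of stage two, all of which are private to $x$. By (A), $B$ contains none of these $2c+1$ pools. It crosses at most $c$ of them, so it lies inside at least $c+1$. If $B$ were also counted for $x'\ne x$, it would lie inside a pool private to $x'$. That pool would cross those $c+1$ pools, which is impossible. This proves the first inequality.

A pool $B$ counted in stage two for $x$ meets $P_x$, so it either crosses $P_x$ or lies inside it. The former happens for at most $c$ samples $x$. The pools $P_x$ that contain $B$ cross one another, so there are at most $c+1$ of them. This proves the second inequality.

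Next, for every $G$ and every $a$ with $0<a<1$,
$$\sum_{x\notin G}a^{2c}(1-a)^{s(G,x)}\gamma^{-t(G,x)}\le T(G).\tag{8}$$
Indeed, stage one can end in at most $T(G)$ positions, one for each test of the run on $G$. From any one of them, imagine deciding each splitting test by a coin that says "positive" with probability $a$. Each possible end of stage two is then reached with probability at least $a^{2c}(1-a)^s$, and these probabilities add up to 1. From each such end, the sum of $\gamma^{-t}$ is at most 1 by Definition 4.

Now choose $x$ uniformly, and put each other sample into $G$ independently with probability $p$. Let $E^*$ denote expectation for this pair. If $\pi$ is the distribution of $D$, the pair $(G,x)$ has probability
$$\frac{\pi(G)}{nq}=\frac{\pi(G\cup\{x\})}{np}.$$
The second expression, with (7), gives $E^*t\le\tau$ and $E^*s\le(2c+1)\tau$. The first gives $E^*T(G)\le np\tau/q$ and, with (8),
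$$E^*\!\left[\frac{a^{2c}(1-a)^s\gamma^{-t}}{T(G)}\right]\le\frac1{nq}.$$
Applying Jensen's inequality to the logarithm in these last two bounds, we obtain
$$\ln(nq)\le\ln\frac{np\tau}{q}+2c\ln\frac1a+(2c+1)\,\tau\ln\frac1{1-a}+\tau\ln\gamma .$$
Choose $a=1/(\tau+1)$, so that $\tau\ln\frac1{1-a}\le1$. With $L=\log_2(1/p)\ge2$, this yields
$$\tau\log_2\gamma\ \ge\ L-\log_2(1/q^2)-(2c+1)\log_2\bigl(e(\tau+1)\bigr).\tag{9}$$

If $\tau\ge\log_\gamma(1/p)$, there is nothing to prove. Otherwise, since $\log_2\gamma>0.69$, we have $\tau+1<2L$, and so
$$\log_2\bigl(e(\tau+1)\bigr)<2.45+\log_2L\le3.45\log_2L .$$
Also $\log_2(1/q^2)<1\le\log_2L$. The right side of (9) is therefore at least $L-6.9(c+1)\log_2L$. Dividing by $\log_2\gamma$ finishes the proof. ∎

**Proof of Theorem 2** An $m$-tangled procedure has degree at most $m-1$. Apply Lemma 1, and then Lemma 3 with $c=m-1$. ∎

**Proof of Theorem 3** For $c\ge1$, apply Lemmas 2 and 3. For $c=0$, use Theorem 2 with $m=1$, noting that $\beta_1<\gamma_0$. ∎

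## References

1. R. Dorfman, The detection of defective members of large populations, *Ann. Math. Statist.* **14** (1943) 436–440.
2. D. R. Fulkerson and O. A. Gross, Incidence matrices and interval graphs, *Pacific J. Math.* **15** (1965) 835–855.
3. Y. Horibe, An entropy view of Fibonacci trees, *Fibonacci Quart.* **20** (1982) 168–178.
4. F. K. Hwang, C. G. Pfeifer and P. Enis, An optimal hierarchical procedure for a modified binomial group-testing problem, *J. Amer. Statist. Assoc.* **76** (1981) 947–949.
5. Y. Malinovsky, Follow up on Detecting deficiencies: An optimal group testing algorithm, arXiv:1802.09992 (2018).
6. M. Sobel and P. A. Groll, Group testing to eliminate efficiently all defectives in a binomial sample, *Bell System Tech. J.* **38** (1959) 1179–1252.
7. B. Varn, Optimal variable length codes (arbitrary symbol cost and equal code word probability), *Information and Control* **19** (1971) 289–301.
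8. N. Zaman and N. Pippenger, Asymptotic analysis of optimal nested group-testing procedures, *Probab. Engrg. Inform. Sci.* **30** (2016) 547–552.
9. S. Zimmerman, Detecting deficiencies: An optimal group testing algorithm, *Math. Mag.* **90** (2017) 167–178; arXiv:1403.6453.

**Summary** We ask how much nested group testing improves when pools may cross in connected families of at most $m$. The $n$ samples are independently positive with probability $p$, and all must be classified without error. For fixed $m$, as $p\to0$ with $np\ge1$, the best adaptive procedure of this kind averages $(1+o(1))\,np\log_\beta(1/p)$ tests, where $\beta\in(1,2)$ satisfies $\beta^m(2-\beta)=\beta-1$. A predetermined list that does not depend on $p$ attains this rate. If we require only that each pool cross at most $c$ others, then in the same limit the best cost is $1+\Theta(2^{-c})$ times the entropy bound.
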